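# Ranking Without Memory: Repeated Selection Approximates Random Utility

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution on rankings can be built by sorting random utilities, or by *repeated selection*, where a choice model picks each entry from the alternatives that remain. The two constructions agree for the Plackett-Luce model. But repeated selection has no latent variable and forgets the order of earlier choices, so it appears poorly suited to heterogeneous populations. We show that it loses very little. Every mixed logit or probit ranking distribution with bounded mean utilities and $d\ge2$ dimensions of taste variation is within Kullback-Leibler divergence $O(d\log^2 d)$ of a repeated selection distribution. The bound depends on neither the number of alternatives $n$ nor the distribution of tastes, and it is optimal up to the logarithmic factor. For independently sampled alternatives, with no assumption on dimension, the two distributions can be coupled to agree in all but $o(n)$ positions. The approximating distribution is a function of first-choice probabilities alone, so first choices nearly determine the distribution of whole rankings. Finally, for random coefficients models, the context-dependent model (CDM) attains arbitrarily small error per position with dimension independent of $n$, while every choice model satisfying regularity has divergence $\Omega(n)$.

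## 1 Introduction

Two accounts of how a person ranks $n$ alternatives underlie much of the ranking literature. In the first, the person draws a utility for each alternative and sorts. In the second, the person chooses a favorite, removes it, and chooses again, with each choice depending only on the set that remains. Ragain and Ugander (2018) call these *joint selection* and *repeated selection*. They showed that repeated selection turns any choice model into a normalized ranking model, and that with context-dependent choice models it predicts real rankings better than Plackett-Luce.

This leaves open how much is given up by assuming repeated selection. If voters belong to different parties, the order of the first ten names on a ballot carries information about the eleventh, and repeated selection discards that order. Even without heterogeneity, the order carries information about the utility level that has been reached. Such losses occur at almost every position, so one might expect their sum to grow with $n$. In this work we show that it stays bounded, and we identify a property that a choice model must give up in order to benefit.

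**The cost of repeated selection.** We measure the cost by the Kullback-Leibler (KL) divergence from the true distribution to the closest repeated selection distribution. This is the out-of-sample log-likelihood lost per ranking by the best choice model. Our main result (Theorem 1) covers additive random utility models with Gumbel, Gaussian, logistic and many other kinds of noise, and with mean utilities in a bounded range. It bounds the cost by $C D\log^2 D$, where $D$ measures the complexity of the population's tastes. We have $D=2$ for a single Thurstone model, $D=2+\log K$ for a mixture of $K$ types, and $D=2+d$ for $d$ random coefficients. The entropy of these distributions is of order $n\log n$, yet $n$ does not enter the bound. A cost of order $D$ can be unavoidable (Proposition 2).

The reason is that the remaining set is itself a record of the person's tastes. It holds one noisy bit for each alternative, from which $D$ parameters can be estimated well enough to lose only about $D/n$ on the next choice. This reasoning fails near the top of the ranking, where few alternatives have been removed. We handle that difficulty by building the ranking outward from the middle.

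**Recovering rankings from first choices.** The closest repeated selection distribution depends only on how often each alternative is the favorite in each subset. Theorem 2 shows that it can be coupled with the true distribution so that the two rankings agree in all but $o(n)$ positions. For independently sampled alternatives, this holds for every bounded measurable utility function and every population (Corollary 1).

**Relation to Plackett-Luce and the CDM.** For random coefficients models we prove that a CDM whose dimension does not grow with $n$ attains arbitrarily small divergence per position (Theorem 3). In contrast, every choice model satisfying regularity has divergence $\Omega(n)$ as soon as tastes vary (Theorem 4 and Corollary 2). This applies to the choice models behind Plackett-Luce and Mallows, and to every random utility choice model. Thus, to reproduce the rankings of a population of utility maximizers, repeated selection must use a choice model that is inconsistent with utility maximization.

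**Related work.** The exact agreement of joint and repeated selection for the multinomial logit model is classical (Luce, 1959; Block and Marschak, 1960). Repeated selection distributions are the $L$-decomposable distributions of Critchlow et al. (1991), whose Markov structure was studied by Csiszár (2009). The CDM is developed in Seshadri et al. (2019), and is used for rankings by Ragain and Ugander (2018), Seshadri et al. (2020) and Awadelkarim et al. (2023). The risk bounds of Seshadri et al. (2020) assume that the data come from the fitted family. We know of no earlier bound on the approximation error of repeated selection for general random utility rankings.

The qualitative idea that heterogeneity can look like a context effect, when tastes are correlated with choice sets, is due to Tomlinson et al. (2021). McFadden and Train (2000) show that mixed logit approximates random utility models, which is a result about adding a latent variable. Our results concern removing it.

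The distribution that we analyze goes back to the representation theorem of Falmagne (1978); see also Fiorini (2004). First choices generally fail to identify a distribution on rankings (Fishburn, 1998; Turansick, 2022; Chambers and Turansick, 2025). Our results show that Falmagne's construction nevertheless comes close to the truth in standard models. The proof of Theorem 1 adapts the minimum complexity estimator of Barron and Cover (1991) and the local counting of nets used by Le Cam (1973) and Birgé (1983).

## 2 Repeated selection and random utility

Section 2.1 describes the repeated selection distribution closest to a given distribution, and Section 2.2 introduces the utility models. Sections 2.3 and 2.4 give our upper and lower bounds on the divergence. Section 2.5 gives the coupling result.

We write a ranking of $[n]$ as a list $\sigma=(i_1,\dots,i_n)$, best first, and let $S_t=\{i_t,\dots,i_n\}$ be the choice set at step $t$. A *choice model* $p$ specifies a distribution $p(\cdot,S)$ on each nonempty $S\subseteq[n]$. Its repeated selection distribution is
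$$P_{RS,p}(\sigma)=\prod_{t=1}^n p(i_t,S_t).$$
Logarithms are natural. We will use the Donsker-Varadhan inequality: for any real function $Y$ of the ranking,
$$KL(P\|Q)\ge E_PY-\log E_Qe^Y. \tag{1}$$

### 2.1 The closest repeated selection distribution

**Definition 1.** For a ranking distribution $P$ with full support, let $p^*(i,S)=P(i_t=i\mid S_t=S)$, where $t=n-|S|+1$. The **projection** of $P$ is $P^*=P_{RS,p^*}$, and the **gap** of $P$ is $\operatorname{gap}(P)=KL(P\|P^*)$.

The following facts are standard, and we prove them for completeness.

**Proposition 1.**

1. *Each pair $(i_t,S_t)$ has the same law under $P$ and $P^*$.*
2. *If $Q(\sigma)=\prod_t g(i_t,S_t)$ is a distribution, with $g\ge0$, then $\operatorname{gap}(P)\le KL(P\|Q)$.*
3. *$P^*$ is determined by the first-choice probabilities $P(i\text{ is ranked first within }T)$, for $i\in T\subseteq[n]$. It is the unique distribution of maximum entropy with these probabilities.*

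**Proof.** Part 1 follows by induction, since $S_{t+1}=S_t-i_t$.

For part 2 we may assume $Q>0$. Then $\log(P^*/Q)$ is a sum of functions of the pairs $(i_t,S_t)$. By part 1, $KL(P\|Q)-\operatorname{gap}(P)=KL(P^*\|Q)\ge0$.

For part 3, let $\Phi(i,S)=P(i_t=i,S_t=S)$. The probability that $i$ is first within $T$ is $\sum_{S\supseteq T}\Phi(i,S)$. By Möbius inversion, these probabilities and $\Phi$ determine each other. Any $P'$ with the same $\Phi$ has $E_{P'}\log P^*=E_{P^*}\log P^*$, so the entropy of $P^*$ exceeds that of $P'$ by $KL(P'\|P^*)$. ∎

Part 2 allows $Q$ to build some positions by selection and others by elimination. This reflects the fact that repeated selection makes $(S_t)$ a Markov chain, and a reversed Markov chain is Markov. In particular, the family of *all* choice models yields the same distributions under selection and elimination. It is therefore an exception to the claim in Appendix B of Ragain and Ugander (2018) that no family containing the multinomial logit models is reversible.

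### 2.2 Additive random utility rankings

It is convenient to work with costs, the negatives of utilities.

**Definition 2.** Let $F$ be a distribution function with a positive, continuously differentiable density $f$. An **additive model** with noise $F$ and range $R$ draws a taste vector $\theta\in[0,R]^n$ from an arbitrary law, and independently draws i.i.d. $\xi_1,\dots,\xi_n\sim F$. It ranks the alternatives by increasing cost $X_i=\theta_i+\xi_i$.

Gumbel noise, $F(x)=1-\exp(-e^x)$, gives mixed logit rankings, that is, mixtures of Plackett-Luce models. Gaussian noise gives mixed probit rankings.

Write $\bar F=1-F$, $\Lambda=-\log\bar F$, and $h=\Lambda'=f/\bar F$. For $x\in\mathbb R^n$ define
$$\pi_x(i,S)=\frac{h(x_i)}{\sum_{j\in S}h(x_j)},\qquad \mu_x(S)=\prod_{j\in S}\bar F(x_j)\prod_{j\notin S}F(x_j).$$
Thus $\pi_x$ is a choice model and $\mu_x$ is a distribution on subsets of $[n]$. Let $T_t=X_{i_t}$ and $x^t=T_t\mathbf 1-\theta$. For a positive choice model $q$, the loss at position $t$ is
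$$\ell_t(q)=E\log\frac{P(i_t\mid i_1,\dots,i_{t-1})}{q(i_t,S_t)}\ge0,$$
and $KL(P\|P_{RS,q})=\sum_t\ell_t(q)$.

**Lemma 1.** *In an additive model:*

1. *Given $\theta$, $(i_s,T_s)_{s<t}$ and $T_t$, the entry $i_t$ has law $\pi_{x^t}(\cdot,S_t)$.*
2. *Given $\theta$, the density of $(i_t,S_t,T_t)$ at $(i,S,\tau)$ is $h(x_i)\mu_x(S)$. Here $x=\tau\mathbf1-\theta$, $i\in S$ and $|S|=n-t+1$.*
3. $\ell_t(q)\le E\,KL\big(\pi_{x^t}(\cdot,S_t)\,\|\,q(\cdot,S_t)\big)$.

**Proof.** Given $\theta$, the density of $(i_s,T_s)_{s\le t}$ at times $\tau_1<\dots<\tau_t=\tau$ is
$$h(x_{i_t})\prod_{j\in S_t}\bar F(x_j)\prod_{s<t}f(\tau_s-\theta_{i_s}).$$
Normalizing over $i_t\in S_t$ gives part 1. Integrating over the earlier times and summing over the order of the earlier entries gives part 2. Conditioning reduces entropy, so part 1 gives $E\log P(i_t\mid i_1,\dots,i_{t-1})\le E\log\pi_{x^t}(i_t,S_t)$, and part 3 follows. ∎

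### 2.3 A bound independent of the number of alternatives

**Definition 3.** The noise has **tame tails** if there is a constant $A$ such that
$$h(x)\le A\Lambda(x)\quad\text{and}\quad |h'(x)|\Lambda(x)\le Ah(x)^2 \tag{2}$$
for all sufficiently large $x$, and the same holds for the law of $-\xi_1$.

The usual noise distributions qualify. Gaussian tails have $h\sim x$, $\Lambda\sim x^2/2$ and $0<h'<1$. One Gumbel tail has $h=h'=\Lambda=e^x$. The other Gumbel tail and both logistic tails have $h\to1$, $\Lambda\sim x$ and $h'=O(e^{-x})$.

**Theorem 1.** *Let $F$ have tame tails and let $R>0$. There is a constant $C=C(F,R)$ with the following property. Let $P$ be an additive model on any number $n$ of alternatives, with noise $F$ and range $R$. Suppose that $\theta$ almost surely lies within $\ell_\infty$ distance $\varepsilon\ge0$ of a union of $K$ affine subspaces, each of dimension at most $d$. Then*
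$$\operatorname{gap}(P)\le C\,D\log^2D,\qquad\text{where } D=2+d+\log K+n\varepsilon^2.$$

The proof appears in Appendix A.1. The theorem requires no separation between types, no identifiability, and no smoothness of the taste distribution. The term $n\varepsilon^2$ admits nonparametric populations. For example, suppose each person's mean cost is a 1-Lipschitz function of features in $[0,1]^k$. Piecewise constant approximation gives $d=O(\varepsilon^{-k})$, and optimizing $\varepsilon$ gives $D=O(n^{k/(k+2)})$.

Truncating rankings cannot increase divergence. Hence the single choice model $p^*$ satisfies the same bound for top lists of every length.

### 2.4 Lower bounds

The dependence on each of $d$ and $\log K$ is optimal up to the factor $\log^2D$. The next result applies to Gumbel, Gaussian and logistic noise.

**Proposition 2.** *Let $f$ be strictly log-concave and let $R>0$. There is $c>0$ such that, for all sufficiently large $d$ and all $n\ge2d$, some additive model whose taste vector takes $2^d$ values in a $d$-dimensional subspace has gap at least $cd$.*

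**Proof.** Form $d$ disjoint couples of alternatives. The two members of a couple share a mean cost, set to $0$ or $R$ by an independent fair coin. All other mean costs are zero. Let $m$ be an integer nearest to the expected number of negative costs.

Call a couple *split* if exactly one of its members is among the first $m$ entries. Two split couples score $+1$ if their upper members appear in the same order as their lower members, and $-1$ otherwise. Let $Y$ be the total score.

Under $P^*$, the first $m$ and last $n-m$ entries are independent given $S_{m+1}$. Permuting the split couples, upper members to upper members and lower to lower, preserves $P$, and hence $P^*$. It also fixes $S_{m+1}$. The upper and lower orders of the split couples are therefore conditionally independent and uniform. By the inversion table of a uniform permutation, $Y$ is conditionally a sum of at most $d$ independent centered variables in $[-d,d]$. Hence $E_{P^*}e^{\gamma Y}\le e^{\gamma^2d^3/2}$. Applying (1) to $\gamma Y$ and optimizing over $\gamma$ gives
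$$\operatorname{gap}(P)\ge (E_PY)^2/(2d^3).$$

Under $P$, Chebyshev's inequality gives $T_m\to0$ in probability as $n\to\infty$, uniformly in $d\le n/2$. So, with probability $1-o(1)$, a given alternative is among the first $m$ entries exactly when its cost is negative. Conditioning on the coins of two couples, equal coins contribute zero by symmetry, and we obtain
$$E_PY=\binom d2\big(2\kappa_-\kappa_++o(1)\big),\qquad \kappa_\pm=\iint_{\pm x>0,\ \pm y>0}\operatorname{sgn}(x-y)f(x-R)f(y)\,dx\,dy.$$
Strict log-concavity makes $f(x-R)/f(x)$ strictly increasing, so $\kappa_\pm>0$. ∎

The constant in Theorem 1 must also depend on $R$. For even $n$, consider the equal mixture of the rankings $(1,2,3,4,\dots)$ and $(2,1,4,3,\dots)$, which extends an example of Fishburn (1998). It is a limit of two-type additive models as $R\to\infty$. In terms of entropies, the gap equals $\sum_tH(i_t\mid S_t)-H(\sigma)$. This expression is continuous in $P$ and tends to $(n/2-1)\log2$.

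### 2.5 Recovering rankings from first choices

A bounded divergence need not be small. The next theorem gives an error that vanishes, with a weaker restriction on tastes and no tail condition.

**Theorem 2.** *Let $P_n$ be additive models on $n$ alternatives with a common noise $F$ and range $R$. Suppose that for each $\varepsilon>0$ there are finite sets $\Theta_n\subseteq[0,R]^n$ with $\log|\Theta_n|=o(n)$ such that, for all large $n$,*
$$\Pr\Big(\min_{\vartheta\in\Theta_n}\|\theta-\vartheta\|_1\le\varepsilon n\Big)\ge1-\varepsilon.$$
*Then $P_n$ and $P_n^*$ can be coupled so that the expected number of positions holding different alternatives is $o(n)$.*

The proof appears in Appendix A.2. The hypothesis holds automatically when alternatives are sampled.

**Corollary 1.** *Let $\theta_i=u(z,a_i)$, where $u$ is any jointly measurable function into $[0,R]$ and the type $z$ has any law. Draw $a_1,a_2,\dots$ i.i.d. from any law and hold them fixed. For almost every such sequence, the conclusion of Theorem 2 holds.*

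**Proof.** Approximate $u$, within $\varepsilon^2/2$ in $L^1$ of the product measure, by a $[0,R]$-valued function $u'$ that is constant on the rectangles of a finite product partition. The number of values taken by $(u'(z,a_i))_{i\le n}$ is bounded in $n$. By the strong law, $n^{-1}\sum_iE_z|u(z,a_i)-u'(z,a_i)|\le\varepsilon^2$ for all large $n$, almost surely. Apply Markov's inequality for each rational $\varepsilon$. ∎

By Proposition 1, computing $P_n^*$ from first choices requires no knowledge of $F$, $u$, or the population.

Some restriction on tastes is needed in Theorem 2. Take $n=2d$ in Proposition 2. Changing $k$ positions changes $Y$ by at most $2dk$, while $E_PY-E_{P^*}Y$ has order $d^2$. Every coupling then differs in $\Omega(n)$ positions on average.

## 3 Repeated selection with the CDM

The choice model $p^*$ need not belong to a convenient family. We now show that a family used in practice already makes the error per position small. An $r$-dimensional CDM assigns vectors $\psi_i,c_i\in\mathbb R^r$ to each alternative and sets
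$$p(i,S)\propto e^{u_{iS}},\qquad u_{iS}=\sum_{j\in S}\psi_i\cdot c_j.$$

**Definition 4.** A **random coefficients model** has Gumbel, Gaussian or logistic noise and mean costs $\theta_i=\alpha_i+z\cdot v_i$. The coefficient vector $z$ has an arbitrary law with compact support $Z\subset\mathbb R^d$. Independently of $z$, the features $a_i=(\alpha_i,v_i)$ are drawn i.i.d. from a law $\lambda$ whose support is compact and has nonempty interior in $\mathbb R^{1+d}$. We write $P_n$ for the ranking distribution given $a_1,\dots,a_n$.

Up to a common shift of the costs this is an additive model, so $\operatorname{gap}(P_n)$ is bounded.

**Theorem 3.** *Fix a random coefficients model and $\delta>0$. There is an $r$ such that, for all large $n$, some $r$-dimensional CDM $p_n$, depending on the features, satisfies*
$$E\,KL(P_n\|P_{RS,p_n})\le\delta n.$$
*The expectation is over the features.*

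A CDM sees only linear statistics of the choice set. The following lemma shows that these can approximate continuous functions of the person's tastes and the current cost level. Let $C_0$ be the space of continuous functions on $Z\times\mathbb R$ that vanish at infinity, with the supremum norm. For continuous $\beta$ with $\int\beta\,d\lambda=0$, define
$$\mathcal K\beta(z,\tau)=\int\beta(\alpha,v)\,\bar F(\tau-\alpha-z\cdot v)\,d\lambda(\alpha,v).$$
The mean-zero condition ensures that $\mathcal K\beta\in C_0$.

**Lemma 2.** *The functions $\mathcal K\beta$ are dense in $C_0$.*

**Proof.** By the Hahn-Banach and Riesz theorems, it suffices to show that a finite signed measure $\nu$ annihilating every $\mathcal K\beta$ is zero. Put
$$G(\alpha,v)=\int\bar F(\tau-\alpha-z\cdot v)\,d\nu(z,\tau).$$
Taking $\beta=G-\int G\,d\lambda$ shows that $G$ is constant on the support of $\lambda$.

For each of the three noises, $\bar F$ has a bounded holomorphic extension to the strip $|\operatorname{Im}x|<1$. So $G$ is analytic in $\alpha$, and for $v$ in an open set it is constant over all $\alpha\in\mathbb R$. Differentiate in $\alpha$ and take Fourier transforms. The characteristic function of the noise never vanishes, so
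$$\int e^{\mathrm i\omega(\tau-z\cdot v)}\,d\nu(z,\tau)=0$$
for all real $\omega$ and all such $v$. Since $Z$ is compact, this integral is entire in $v$, and so it vanishes for every $v$. Thus the Fourier transform of $\nu$ vanishes wherever its last argument is nonzero. By continuity it vanishes everywhere, and $\nu=0$. ∎

**Proof of Theorem 3.** Let $g(a,z,\tau)=\log h(\tau-\alpha-z\cdot v)-\log h(\tau)$, so that $\pi_{x^t}(i,S_t)\propto e^{g(a_i,z,T_t)}$. The three noises satisfy $|(\log h)'(x)|\le1+|x|$. Hence $|g|\le C(1+|\tau|)$ for a constant $C$.

Fix $M,\eta>0$ and a continuous, compactly supported $\chi:\mathbb R\to[0,1]$ equal to one on $[-M,M]$. The map $a\mapsto\chi g(a,\cdot,\cdot)$ is continuous from the compact support of $\lambda$ into $C_0$. By Lemma 2, there are a Borel partition $B_1,\dots,B_r$ of that support and functions $\beta_1,\dots,\beta_r$ such that
$$|\chi(\tau)g(a,z,\tau)-\mathcal K\beta_l(z,\tau)|\le\eta\qquad\text{for all }a\in B_l,\ z\in Z,\ \tau\in\mathbb R.$$
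Define the CDM by $\psi_i=(\mathbf 1[a_i\in B_l])_{l\le r}$ and $c_j=(\beta_l(a_j)/n)_{l\le r}$, and let
$$\Gamma_n=\max_l\sup_\tau\Big|\frac1n\sum_j\beta_l(a_j)\mathbf1[X_j\ge\tau]-\mathcal K\beta_l(z,\tau)\Big|.$$
Given $z$, the pairs $(a_j,X_j)$ are i.i.d. The Glivenko-Cantelli argument, applied to the positive and negative parts of each $\beta_l$, gives $\Gamma_n\to0$ almost surely. Since $\Gamma_n$ is bounded, $E\Gamma_n\to0$.

Because $S_t=\{j:X_j\ge T_t\}$, every $i\in S_t$ satisfies
$$|u_{iS_t}-g(a_i,z,T_t)|\le\eta+\Gamma_n+C(1+|T_t|)\mathbf1[|T_t|>M].$$
Changing each log-weight of a distribution by at most $\gamma$ produces divergence at most $2\gamma$. The $T_t$ are a rearrangement of the $X_i$, so Lemma 1 gives
$$\frac1nE\,KL(P_n\|P_{RS,p_n})\le2\eta+2E\Gamma_n+2C\,E\big[(1+|X_1|)\mathbf1[|X_1|>M]\big].$$
Choose $M$ large and $\eta$ small, and then let $n$ grow. ∎

## 4 Repeated selection and regularity

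A choice model is **regular** if $p(i,S)\le p(i,T)$ whenever $i\in T\subseteq S$. Every random utility choice model is regular, as is the Mallows choice model. We show that regularity forces the composition of the top of a ranking to concentrate.

**Theorem 4.** *Fix $B\subseteq[n]$ and $1\le m<n$, and let $N$ count the members of $B$ among the first $m$ entries. For every ranking distribution $P$ and every regular choice model $p$,*
$$KL(P\|P_{RS,p})\ge\frac{\operatorname{Var}_P(N)}m-\frac{\log2}2.$$

**Proof.** We first couple choices from two sets $T+j$ and $T+k$ that differ by one exchange, with $T$ nonempty. Draw $i\sim p(\cdot,T)$. From $T+j$, choose $i$ with probability $p(i,T+j)/p(i,T)$, and otherwise choose $j$. This ratio is at most one by regularity, and the resulting choice has law $p(\cdot,T+j)$. Do the same for $T+k$, using the same $i$. In all four outcomes, the remaining sets are equal or differ by one exchange. Equal sets can be kept equal, so this property can be maintained through all later steps.

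Now reveal $i_1,\dots,i_m$ one at a time under $Q=P_{RS,p}$. Two possible values of the next entry leave sets that differ by one exchange. Since $N=|B|-|B\cap S_{m+1}|$, the coupling shows that the corresponding conditional expectations of $N$ differ by at most one. Hoeffding's lemma, applied to each martingale increment, gives
$$E_Qe^{\gamma(N-E_QN)}\le e^{\gamma^2m/8}.$$
Averaging over a centered Gaussian $\gamma$ of variance $2/m$ gives $E_Qe^{(N-E_QN)^2/m}\le\sqrt2$. Apply (1) and use $E_P(N-E_QN)^2\ge\operatorname{Var}_P(N)$. ∎

**Corollary 2.** *In a random coefficients model where $z$ is not almost surely constant, almost every feature sequence satisfies*
$$\liminf_{n\to\infty}\ \frac1n\inf_{p\ \mathrm{regular}}KL(P_n\|P_{RS,p})>0.$$

**Proof.** Let $g_z(\alpha,v)=F(\tau(z)-\alpha-z\cdot v)$, where $\tau(z)$ is the unique value giving $\int g_z\,d\lambda=1/2$. Take distinct $z',z''\in Z$. The functions $g_{z'}$ and $g_{z''}$ have equal integrals. They differ on a set of positive measure, since the support of $\lambda$ has interior. So, with $B'=\{a:g_{z'}(a)>g_{z''}(a)\}$, the continuous function $z\mapsto\int_{B'}g_z\,d\lambda$ is nonconstant on $Z$ and has positive variance.

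Take $B=\{i:a_i\in B'\}$ and $m=\lfloor n/2\rfloor$. The Glivenko-Cantelli theorem gives $T_m\to\tau(z)$ and $N/n\to\int_{B'}g_z\,d\lambda$ almost surely. By Fubini's theorem and bounded convergence, $\operatorname{Var}_{P_n}(N)/n^2$ has a positive limit for almost every feature sequence. Apply Theorem 4. ∎

In particular, $p^*$ violates regularity for large $n$, even though every member of the population maximizes utility.

## 5 Conclusions

Repeated selection was adopted because it makes ranking likelihoods easy to evaluate. We have shown that it is also a mild restriction on standard random utility models. For a heterogeneous random coefficients population, the divergence is $\Omega(n)$ for every regular choice model, at most $\delta n$ for a CDM whose dimension is independent of $n$, and bounded for the best choice model. This offers one explanation for the empirical success of context-dependent ranking models. It also shows that context effects fitted to rankings need not indicate context-dependent behavior by any individual.

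Three quantitative questions remain. We do not know whether the factor $\log^2D$ in Theorem 1 is needed. We have not optimized the dependence on $R$. Finally, our proof of Theorem 3 gives no bound on the dimension $r$ in terms of $\delta$.

## Appendix A: Additional proofs

### A.1 Proof of Theorem 1

**Theorem (Restatement of Theorem 1).** *If the noise has tame tails and $\theta\in[0,R]^n$ lies within $\ell_\infty$ distance $\varepsilon$ of a union of $K$ affine subspaces of dimension at most $d$, then $\operatorname{gap}(P)\le C(F,R)D\log^2D$, where $D=2+d+\log K+n\varepsilon^2$.*

We construct a choice model that estimates $x^t$ from $S_t$ and then chooses according to the estimate. Lemma A.1 supplies a weighted set of candidate estimates. Lemma A.2 bounds the estimation error on the remaining alternatives. Lemma A.3 converts this error into a loss that is integrable over large cost levels. Together the lemmas control the second half of the ranking, and reflection controls the first half.

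Throughout this subsection, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $F$ and $R$. Choose $\tau_0$ with $F(\tau_0)=1/4$, and put $b=\tau_0-R-1$. By continuity we can take $A\ge1$ so that (2) holds on all of $[b,\infty)$. For $x,y\ge b$ it follows that
$$\Big|\log\frac{\Lambda(x)}{\Lambda(y)}\Big|\le A|x-y|,\qquad \Big|\log\frac{h(x)}{h(y)}\Big|\le A\Big|\log\frac{\Lambda(x)}{\Lambda(y)}\Big|. \tag{3}$$
Put $V=2+\Lambda$. On $[b,\infty)$ we have $h\lesssim V\asymp\Lambda$, and both $h$ and $V$ vary by at most a constant factor over intervals of length $R+3$. Also $(\Lambda/h)'\le1+A$. This gives $(\log\Lambda)'(x)\gtrsim1/(1+x-b)$, and hence
$$\log(1+x-b)\lesssim\log V(x). \tag{4}$$

We may assume that $\varepsilon\le\log(3/2)/A$. Otherwise $D\gtrsim n+2$, and it suffices to prove the theorem for the single subspace $\mathbb R^n$ with $\varepsilon=0$.

Let $L_1,\dots,L_K$ be the given subspaces. Each affine space $\mathbb R\mathbf1-L_k$ has dimension at most $d+1$. For each *level* $j=0,1,\dots$, let $I_j=[b+j,b+j+R+3]$ and $V_j=V(b+j)$. By the volume bound in a normed space, we can partition $I_j^n\cap\bigcup_k(\mathbb R\mathbf1-L_k)$ into at most
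$$N_j=K\big(1+4(R+3)V_j\big)^{d+1}$$
*cells*, each contained in one of the affine spaces and having $\ell_\infty$ diameter at most $1/V_j$. Define a metric on $\mathbb R^n$ by
$$\rho(x,y)^2=\sum_i\Big(\sqrt{\bar F(x_i)}-\sqrt{\bar F(y_i)}\Big)^2.$$
In each cell, take a maximal subset that is $\sqrt{d+1}$-separated in $\rho$. This subset is finite, and we call its points *candidates*. Candidates from different cells are treated as distinct. A candidate $y$ at level $j$ receives weight $w(y)=1/((j+1)^2N_j)$.

In the next three lemmas, fix $\tau\ge\tau_0$ and a taste vector $\theta$ satisfying the hypothesis. Let $x=\tau\mathbf1-\theta$, and take expectations over $S\sim\mu_x$.

**Lemma A.1.** *We have $\sum_yw(y)e^{-\rho(x,y)^2/4}\le e^{O(d+1)}$. Moreover, some candidate $y^0$ satisfies*
$$\log\frac1{w(y^0)}\lesssim D\log V(\tau),\qquad \log E\frac{\mu_x(S)}{\mu_{y^0}(S)}\lesssim D.$$

**Proof.** In a cell at level $j$, each coordinate stays in an interval of length at most $1/V_j$ on which $h\lesssim V_j$. So $\Lambda$ varies by $O(1)$ on that interval, and $\bar F$ and $h$ vary by constant factors. Since $(\sqrt{\bar F})'=-h\sqrt{\bar F}/2$, the metric $\rho$ on the cell is within constant factors of a weighted Euclidean metric.

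By the volume bound, for each integer $k\ge1$, at most $(Ck)^{d+1}$ candidates of the cell lie within distance $k\sqrt{d+1}$ of $x$. The sum of $e^{-\rho(x,y)^2/4}$ over the candidates of one cell is therefore at most
$$\sum_{k\ge1}\big(Cke^{-(k-1)^2/4}\big)^{d+1}\le e^{O(d+1)}.$$
Summing over cells with their weights proves the first claim.

For the second, let $j=\lfloor\tau-\tau_0\rfloor$. Choose $\theta'\in\bigcup_kL_k$ with $\|\theta-\theta'\|_\infty\le\varepsilon\le1$. Then $x'=\tau\mathbf1-\theta'$ belongs to a cell at level $j$. Take a candidate $y^0$ of that cell with $\rho(x',y^0)^2\le d+1$. The bound on its weight follows from (4).

Write $s_i,s_i',s_i^0$ for the values of $\bar F$ at $x_i,x_i',y_i^0$. We have $s_i'\asymp s_i^0$ and $1-s_i^0\ge F(b)>0$, so
$$\log E\frac{\mu_x(S)}{\mu_{y^0}(S)}=\sum_i\log\Big(1+\frac{(s_i-s_i^0)^2}{s_i^0(1-s_i^0)}\Big)\lesssim\sum_i\frac{(s_i-s_i')^2}{s_i'}+\rho(x',y^0)^2.$$
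By the mean value theorem, $|s_i-s_i'|\le\varepsilon A\Lambda(\zeta)e^{-\Lambda(\zeta)}$ for some $\zeta$ between $x_i$ and $x_i'$. By (3) and our assumption on $\varepsilon$, we also have $\Lambda(x_i')\le\frac32\Lambda(\zeta)$. Hence
$$\frac{(s_i-s_i')^2}{s_i'}\le\varepsilon^2A^2\Lambda(\zeta)^2e^{-\Lambda(\zeta)/2}\lesssim\varepsilon^2.$$
The total is $O(n\varepsilon^2+d+1)$. ∎

Let $\hat y=\hat y(S)$ be a candidate maximizing $w(y)\sqrt{\mu_y(S)}$. The maximum exists because each level is finite and the weights tend to zero. Define the choice model
$$q(i,S)=\pi_{\hat y(S)}(i,S).$$
It depends on neither $\theta$ nor $\tau$. To measure its error, let $\phi(\Delta)=2\log\cosh(\Delta/4)$, which satisfies $\phi(\Delta)\asymp\min(\Delta^2,|\Delta|)$. Put
$$W_y=\sum_{i\in S}\phi\big(\Lambda(x_i)-\Lambda(y_i)\big),\qquad W=W_{\hat y}.$$

**Lemma A.2.** *$EW\lesssim D\log V(\tau)$ and $EW^2\lesssim(D\log V(\tau))^2$.*

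**Proof.** For a fixed candidate $y$, the expectation of $e^{W_y}\sqrt{\mu_y(S)/\mu_x(S)}$ factors over alternatives. With $s=\bar F(x_i)$ and $s'=\bar F(y_i)$, the $i$th factor is
$$\sqrt{(1-s)(1-s')}+\frac{(\sqrt s+\sqrt{s'})^2}4\le1-\frac{(\sqrt s-\sqrt{s'})^2}4,$$
where we bounded the geometric mean by the arithmetic mean. The product is at most $e^{-\rho(x,y)^2/4}$. By Lemma A.1, the random variable
$$\Sigma=\sum_yw(y)e^{W_y}\sqrt{\mu_y(S)/\mu_x(S)}$$
therefore has $E\Sigma\le e^{O(d+1)}$.

Keeping only the term $y=\hat y$ and using its maximality gives $\Sigma\ge e^Ww(y^0)\sqrt{\mu_{y^0}(S)/\mu_x(S)}$. Hölder's inequality now yields
$$Ee^{W/2}\le w(y^0)^{-1/2}\Big(E\frac{\mu_x(S)}{\mu_{y^0}(S)}\Big)^{1/4}(E\Sigma)^{1/2}\le e^{M}$$
for some $M$ with $1\le M\lesssim D\log V(\tau)$. Thus $\Pr(W>2M+u)\le e^{-u/2}$ for $u\ge0$. Since $W\ge0$, both claims follow. ∎

Define
$$L(x,S)=\Big(\sum_{i\in S}h(x_i)\Big)KL\big(\pi_x(\cdot,S)\|q(\cdot,S)\big),\qquad L(x,\emptyset)=0.$$

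**Lemma A.3.** *For every $S$,*
$$L(x,S)\lesssim h(\tau)\min\Big\{\frac W{V(\tau)},\ \frac{W+W^2}{V(\tau)^2}\Big\}.$$

**Proof.** Let $\delta_i=\log(h(x_i)/h(\hat y_i))$ and $\pi_i=\pi_x(i,S)$. The coordinates of $x$ lie in an interval of length $R+3$, and so do those of $\hat y$. By (3), any two of the $\delta_i$ differ by at most $C_1=2A^2(R+3)$. The divergence in $L$ equals
$$\sum_{i\in S}\pi_i\delta_i+\log\sum_{i\in S}\pi_ie^{-\delta_i}.$$
We claim that it is $O\big(\sum_i\pi_i\min(1,\delta_i^2)\big)$. It is always at most $C_1$, which proves the claim if $|\delta_i|>1$ for all $i\in S$. Otherwise all $|\delta_i|\le C_1+1$. The inequality $\log u\le u-1$ then bounds it by $\sum_i\pi_i(\delta_i+e^{-\delta_i}-1)$, which again proves the claim.

Let $\Delta_i=\Lambda(x_i)-\Lambda(\hat y_i)$, and recall that $\Lambda(x_i)\asymp V(\tau)$. If $|\Delta_i|\le\Lambda(x_i)/2$, then (3) gives $|\delta_i|\lesssim|\Delta_i|/V(\tau)$. If not, then $|\Delta_i|/V(\tau)\gtrsim1$. Since $h(x_i)\asymp h(\tau)$, we conclude that
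$$L(x,S)\lesssim h(\tau)\sum_{i\in S}\min\big(1,\Delta_i^2/V(\tau)^2\big).$$
Each summand is at most $\min(\Delta_i^2,|\Delta_i|)/V(\tau)$, which gives the first bound. The inequality $\Delta^2\lesssim\phi(\Delta)+\phi(\Delta)^2$ gives the second. ∎

**Proof of Theorem 1.** We first show that
$$\sum_{t\ge n/2}\ell_t(q)\lesssim D\log^2D. \tag{5}$$
Bound each term by part 3 of Lemma 1, and split the expectation according to whether $T_t\ge\tau_0$.

By part 2 of Lemma 1, the total contribution from $T_t\ge\tau_0$ is at most
$$E_\theta\int_{\tau_0}^\infty\sum_S\mu_{\tau\mathbf1-\theta}(S)\,L(\tau\mathbf1-\theta,S)\,d\tau.$$
Apply Lemmas A.2 and A.3, and substitute $u=V(\tau)$, so that $du=h(\tau)\,d\tau$. Up to a constant, this contribution is at most
$$\int_2^{D^2}\frac{D\log u}u\,du+\int_{D^2}^\infty\frac{D^2\log^2u}{u^2}\,du\lesssim D\log^2D.$$

For the other contribution, note that given $\theta$ the costs are independent, and each is below $\tau_0$ with probability at most $1/4$. Hoeffding's inequality gives $\Pr(T_t<\tau_0)\le e^{-n/8}$ for $t\ge n/2$. Since $q(i,S)\ge e^{-C_1}/n$, the contribution is at most $n(\log n+C_1)e^{-n/8}=O(1)$. This proves (5).

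The reversed ranking is an additive model with taste vector $R\mathbf1-\theta$ and noise $-\xi_i$. It satisfies the same hypotheses, so it has a choice model $q'$ satisfying (5). Let $m=\lfloor n/2\rfloor$ and define
$$Q(\sigma)=P(S_{m+1})\prod_{t\le m}q'(i_t,\{i_1,\dots,i_t\})\prod_{t>m}q(i_t,S_t).$$
This distribution draws the bottom half as a set from its true law. It then orders the top half by elimination and the bottom half by selection. The set $\{i_1,\dots,i_t\}$ is a function of $(i_t,S_t)$, so Proposition 1 gives $\operatorname{gap}(P)\le KL(P\|Q)$.

By the chain rule,
$$KL(P\|Q)=\sum_{t\le m}E\log\frac{P(i_t\mid S_{m+1},i_{t+1},\dots,i_m)}{q'(i_t,\{i_1,\dots,i_t\})}+\sum_{t>m}\ell_t(q).$$
Conditioning on all of $i_{t+1},\dots,i_n$ can only increase a term of the first sum. That term then becomes the loss of $q'$ at position $n+1-t\ge n/2$ of the reversed ranking. Both sums are therefore bounded by (5). ∎

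### A.2 Proof of Theorem 2

**Theorem (Restatement of Theorem 2).** *Suppose that for each $\varepsilon>0$ and all large $n$, with probability at least $1-\varepsilon$, the taste vector lies within $\ell_1$ distance $\varepsilon n$ of a set $\Theta_n\subseteq[0,R]^n$ of size $e^{o(n)}$. Then $P_n$ and $P_n^*$ can be coupled to differ in $o(n)$ positions on average.*

We show that nearby choice sets typically come from nearby vectors $x^t$, and so have nearby choice probabilities. Disagreements between the two rankings then accumulate slowly.

**Proof.** Fix $\eta\in(0,1/2)$ and call $t$ a *middle step* if $\eta n<t\le(1-\eta)n$. Choose $M$ with $F(-M)<\eta/2$ and $\bar F(M-R)<\eta/2$. With probability $1-o(1)$, every middle step has $|T_t|\le M$. Let $J=[-M-R,M]$. Constants below depend on $F$, $R$ and $\eta$, but not on $n$ or $\varepsilon$.

*Typical pairs.* Fix $\varepsilon>0$ and a finite grid in $[-M,M]$ that has mesh at most $\varepsilon$ and includes the endpoints. Let $\mathcal Y$ consist of the vectors $\tau\mathbf1-\vartheta$ with $\tau$ in the grid and $\vartheta\in\Theta_n$. Let $\mathcal B$ consist of the sets $\{i:y_i<\tilde y_i\}$ for $y,\tilde y\in\mathcal Y$, together with their complements. Then $\log|\mathcal B|=o(n)$.

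Call $(x,S)$ *typical* if $x\in J^n$, $x$ is within $\ell_1$ distance $2\varepsilon n$ of $\mathcal Y$, and
$$\Big||S\cap B|-\sum_{i\in B}\bar F(x_i)\Big|\le\big(1+\max_Jf\big)\varepsilon n\qquad\text{for all }B\in\mathcal B. \tag{6}$$
Condition on $\theta$, and consider $x=\tau\mathbf1-\theta$ and $S=\{i:X_i\ge\tau\}$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ the left side of (6) is at most $\varepsilon n$ for all $B$ and all grid points $\tau$. Both of its terms are monotone in $\tau$, so (6) then holds throughout $[-M,M]$. Hence, for large $n$ and each middle step $t$, the pair $(x^t,S_t)$ is typical with probability at least $1-2\varepsilon$.

*Comparing typical pairs.* Let $(x,S)$ and $(\tilde x,\tilde S)$ be typical, with nearby points $y,\tilde y\in\mathcal Y$. Applying (6) to $B=\{i:y_i<\tilde y_i\}$ and its complement gives
$$\begin{aligned}\sum_i|\bar F(y_i)-\bar F(\tilde y_i)|&\le|S\cap B|-|\tilde S\cap B|+|\tilde S\setminus B|-|S\setminus B|+O(\varepsilon n)\\&\le|S\triangle\tilde S|+O(\varepsilon n).\end{aligned}$$
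Since $f$ is bounded below on $J$, we get $\|x-\tilde x\|_1=O(|S\triangle\tilde S|+\varepsilon n)$. On $J$, the function $h$ is Lipschitz and bounded away from zero. So if both sets have size at least $\eta n$, the total variation distance between the choice distributions satisfies
$$d_{TV}\big(\pi_x(\cdot,S),\pi_{\tilde x}(\cdot,\tilde S)\big)=O\big(|S\triangle\tilde S|/n+\varepsilon\big). \tag{7}$$

*The coupling.* Generate $\sigma\sim P_n$ by drawing $\theta,T_1,i_1,T_2,i_2,\dots$ in turn. At the first middle step $t_0$, set $\tilde S_{t_0}=S_{t_0}$, and draw the earlier entries of $\tilde\sigma$ from $P_n^*$ conditioned on this set. This is valid because $S_{t_0}$ has the same law under $P_n$ and $P_n^*$.

At each step $t\ge t_0$, draw $T_t$. Using fresh randomness, draw $\tilde x^t$ from the conditional law of $x^t$ in the additive model given that the choice set is $\tilde S_t$. Then draw $(i_t,\tilde i_t)$ from a maximal coupling of $\pi_{x^t}(\cdot,S_t)$ and $\pi_{\tilde x^t}(\cdot,\tilde S_t)$.

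By Lemma 1, $\sigma$ has law $P_n$. The same lemma gives $E[\pi_{x^t}(\cdot,S)\mid S_t=S]=p^*(\cdot,S)$, so $\tilde\sigma$ has law $P_n^*$. By Proposition 1, $(\tilde x^t,\tilde S_t)$ has the same law as $(x^t,S_t)$. At middle steps it is therefore also typical with probability at least $1-2\varepsilon$.

Let $m_t$ be the expected number of disagreements at steps $t_0,\dots,t$, with $m_{t_0-1}=0$. Then $E|S_t\triangle\tilde S_t|\le2m_{t-1}$, and (7) gives
$$m_t\le m_{t-1}+C(m_{t-1}/n+\varepsilon)$$
at each middle step. Thus $m_t+\varepsilon n$ grows by a factor of at most $1+C/n$ per step, and $m_t\le e^C\varepsilon n$. Counting every other position as a disagreement, the expected total is at most $(2\eta+e^C\varepsilon)n+1$ for large $n$. Taking $\eta$ small, and then $\varepsilon$ small, completes the proof. ∎
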